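\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\hC}{\hat{\mathbf{C}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\hT}{\hat{\mathbf{T}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\hmu}{\hat{\boldsymbol{\mu}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hs}{\hat{\mathbf{s}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
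\newcommand{\bz}{\mathbf{z}}

\title{An Elementary Proof of Stability for\\ Covariance Scattering Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance Scattering Transforms (CSTs) are untrained networks whose filters are functions of a covariance matrix rescaled by its largest eigenvalue. Their main guarantee, due to Cavallo, Raghuvanshi, Chepuri and Isufi, is that estimating this matrix from $T$ samples perturbs the output by $\mathcal{O}(T^{-1/2})$, however close the eigenvalues are. The original proof combines a first-order expansion with concentration theorems for sample eigenvectors and for the spectral norm. We give a short proof that needs none of these and quotes no concentration theorem. We account for the rescaling after filtering, where it only involves commuting matrices. What remains is the Euclidean length of an average of independent vectors, which we control with two scalar inequalities. The resulting bound implies the original one. It has an explicit constant, no remainder, no kurtosis term, no logarithmic factor and no eigenvalue separation assumption, and it depends on the effective rank in place of the dimension.
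\end{abstract}

\section{Introduction}

A data representation built from a covariance matrix is only useful if it changes little when that matrix is estimated from samples. Principal components can fail this test when eigenvalues are close. Lipschitz functions of the covariance behave better, which is the reason for using them in coVariance Neural Networks (VNNs)~\cite{vnn} and in Covariance Scattering Transforms (CSTs)~\cite{cst}. The main result of~\cite{cst} quantifies this for CSTs: its Theorem~2 bounds the finite-sample error of one wavelet, and its Theorem~3 carries that bound through the network.

Almost all the work lies in the wavelet bound. The proof in~\cite{cst} writes the wavelet as a polynomial, expands it to first order, and splits the result into three sums. One is bounded with an eigenvector concentration theorem~\cite{loukas}, one with a covariance estimation theorem~\cite{vershynin}, and one is treated as a remainder. The two concentration events are then assumed to be independent. The classical Frobenius-norm inequality for Lipschitz matrix functions~\cite{kittaneh,devito} can replace the expansion. Applied directly to the rescaled covariances, however, it still needs the covariance estimation theorem, and thus the matrix Bernstein inequality behind it.

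We remove that ingredient as well, by changing the point at which the rescaling is handled. This note makes three contributions.
\begin{itemize}
\item We prove the CST stability theorem from two lemmas of a few lines each. Beyond standard norm inequalities, the argument uses only the spectral theorem and Markov's inequality.
\item We obtain a stronger bound, valid for every sample size and for all Lipschitz wavelets on a single event.
\item We show by example that two hypotheses of~\cite{cst}, on boundedness and on pruning, have to be read in the way the original proof uses them. We also give a bound for unbounded data and a corrected pruning condition.
\end{itemize}

\section{Background}

Let $\bx_1,\dots,\bx_T$ be independent copies of a zero-mean vector $\bx\in\R^N$ with covariance $\bC\neq\mathbf{0}$. The eigenvalues of $\bC$ are $w_1\geq\dots\geq w_N$, with orthonormal eigenvectors $\bv_1,\dots,\bv_N$, and its effective rank is $r=\tr(\bC)/w_1\in[1,N]$. The sample covariance is
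\begin{equation}\label{eq:sample}
\hC=\bS-\hmu\hmu^\top,\qquad \bS=\frac1T\sum_{t=1}^T\bx_t\bx_t^\top,\qquad \hmu=\frac1T\sum_{t=1}^T\bx_t ,
\end{equation}
and $\hat w_1=\|\hC\|$. Neither covariance changes under translation, so data with nonzero mean are covered by letting $\bx$ be the centered variable. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The zero matrix divided by its norm is taken to be zero.

\medskip\noindent\textbf{Covariance wavelets.}
Given $\gamma>0$, the wavelet operator $\bT$ is either $\gamma\bC/w_1$ or $\gamma(\bI-\bC/w_1)$, and $\hT$ is the same expression in $\hC$ and $\hat w_1$. A wavelet is a $P$-Lipschitz function $h:[0,\gamma]\to\R$, and $\bH(\bT)$ is the matrix obtained by applying $h$ to the eigenvalues of $\bT$. For both choices of operator,
\begin{equation}\label{eq:g}
\bH(\bT)=g(\bC/w_1),\qquad \bH(\hT)=g(\hC/\hat w_1),
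\end{equation}
where $g(t)=h(\gamma t)$ or $g(t)=h(\gamma-\gamma t)$ is $P\gamma$-Lipschitz on $[0,1]$.

\medskip\noindent\textbf{Scattering and pruning.}
A CST uses wavelets $h_0,\dots,h_{J-1}$, a pointwise $1$-Lipschitz nonlinearity $\rho$ with $\rho(0)=0$, and a linear aggregation $U$ with $\|U\|\leq B_U$. As in~\cite{cst}, $B$ is an upper frame bound on both operators; we only use that $\|\bH_j(\bT)\|,\|\bH_j(\hT)\|\leq B$. The features of a signal $\bs\in\R^N$ are indexed by paths $p=(j_\ell,\dots,j_1)$ of length $0\leq\ell\leq L-1$:
\[
\bs_\emptyset=\bs,\qquad \bs_{(j,p)}=\rho\big(\bH_j(\bT)\,\bs_p\big).
\]
We write $\hs_p$ when $\hT$ is used. Pruning with threshold $\tau\geq0$ keeps the child $(j,p)$ of a kept path $p$ exactly when $\|\bs_{(j,p)}\|>\tau\|\bs_p\|$. The output $\bPhi(\bT,\bs)$ concatenates $U\bs_p$ over the kept paths, and $F_\ell$ counts those of length $\ell$.

\medskip\noindent\textbf{Problem statement.}
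We work under the following condition.
\begin{assumption}\label{as:bounded}
For some $G\geq1$, it holds that $\|\bx\|\leq G\sqrt{\E\|\bx\|^2}$ almost surely.
\end{assumption}
Let $k_{\max}=\max_i k_i$, where $k_i^2=\E\|\bx\bx^\top\bv_i\|^2-w_i^2$. Under boundedness and a separation assumption on the sample eigenvalues, \cite[Theorem~2]{cst} states that for $\epsilon,u>0$, with probability at least $(1-e^{-\epsilon})(1-2e^{-u})$,
\begin{equation}\label{eq:old}
\|\bH_j(\hT)-\bH_j(\bT)\|\leq\Delta:=\frac{PN}{\sqrt T}\Big(k_{\max}e^{\epsilon/2}+\frac{2QG\gamma\|\bC\|}{w_1}\sqrt{\log N+u}\Big)+\mathcal{O}\Big(\frac1T\Big),
\end{equation}
where $Q$ is an absolute constant. When pruning keeps the same paths for both operators, \cite[Theorem~3]{cst} concludes that
\begin{equation}\label{eq:cst}
\|\bPhi(\bT,\bs)-\bPhi(\hT,\bs)\|\leq B_U\Delta\|\bs\|\sqrt{\sum_{\ell=1}^{L-1}\ell^2B^{2\ell-2}F_\ell}.
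\end{equation}
Our goal is to prove \eqref{eq:old} and \eqref{eq:cst}.

Two remarks on the hypotheses are needed. In~\cite{cst}, Assumption~\ref{as:bounded} is allowed to fail with probability $\delta\approx0$. But $\delta$ does not enter the conclusion, and the theorem invoked there~\cite[Theorem~5.6.1]{vershynin} requires $\delta=0$. Also, equality of the kept paths is expressed there through a condition intended to guarantee it~\cite[Proposition~1]{cst}. The Examples section shows that \eqref{eq:old} is false in general for $\delta>0$, and that the printed pruning condition is not sufficient.

\section{Method}

The proof has one deterministic step and one probabilistic step. All proofs are given in full in the Appendix.

\subsection{Rescaling After Filtering}

The two matrices in \eqref{eq:g} are divided by different numbers. Measured in Frobenius norm before filtering, this mismatch costs a factor $\|\hC\|_F/\hat w_1$, which can be as large as $\sqrt N$. Compensating for that factor is what calls for spectral-norm concentration.

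Instead, we first divide both covariances by the larger of $w_1$ and $\hat w_1$, and correct the scale after applying $g$. The correction compares two functions of the same matrix, so its spectral norm can be read off the eigenvalues with no dimensional loss.

\begin{lemma}\label{lem:det}
Let $g:[0,1]\to\R$ be $K$-Lipschitz. Let $\bA,\bA'$ be positive semidefinite matrices with spectral norms $a,a'$, not both zero. Then
\[
\|g(\bA/a)-g(\bA'/a')\|\leq K\min\Big\{1,\ \frac{2\|\bA-\bA'\|_F}{\max(a,a')}\Big\}.
\]
\end{lemma}

\subsection{Concentration of Vector Sums}

After Lemma~\ref{lem:det}, only $\|\hC-\bC\|_F$ has to be bounded, and for this purpose a matrix is just a vector. We use the following Bernstein-type inequality, which we prove by following the quantity $\exp\sqrt{1+\|\cdot\|^2}$ along the partial sums.

\begin{lemma}\label{lem:conc}
Let $\bz_1,\dots,\bz_T$ be independent zero-mean random vectors in a Euclidean space, with $\|\bz_t\|\leq1$ almost surely. For every $u>0$, with probability at least $1-e^{-u}$,
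\[
\Big\|\sum_{t=1}^T\bz_t\Big\|\leq1+u+3\sum_{t=1}^T\E\|\bz_t\|^2 .
\]
\end{lemma}

\section{Theoretical Analysis}

We first bound the error of a wavelet and then that of the whole transform. A final subsection, not needed for the main result, treats unbounded data.

\subsection{Stability of Covariance Wavelets}

\begin{theorem}\label{th:wavelet}
Let Assumption~\ref{as:bounded} hold, and let $T\geq1$ and $u>0$. With probability at least $1-e^{-u}$, all $P$-Lipschitz wavelets simultaneously satisfy
\[
\|\bH(\hT)-\bH(\bT)\|\leq\Delta_\star:=15\,P\gamma\,G\,r\sqrt{\frac{1+u}{T}} .
\]
\end{theorem}

Three consequences follow. First, Theorem~\ref{th:wavelet} implies \eqref{eq:old} with $Q=12$. Indeed, the claim in \eqref{eq:old} is void unless $u>\log2$, and in that case $1+u\leq\frac52u$. Since $r\leq N$, $\|\bC\|=w_1$ and $15\sqrt{5/2}<24$, we get
\[
\Delta_\star\leq\frac{PN}{\sqrt T}\cdot\frac{24\,G\gamma\|\bC\|}{w_1}\sqrt{\log N+u},
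\]
while $1-e^{-u}\geq(1-e^{-\epsilon})(1-2e^{-u})$. Second, the kurtosis term, the remainder, the factor $\log N$ and the separation assumption are all unnecessary. Third, the event does not depend on the wavelet, so a filterbank needs no union bound. For the same reason it is enough that $h$ be $P$-Lipschitz on the union of the spectra of $\bT$ and $\hT$, since piecewise linear interpolation extends it to $[0,\gamma]$.

\subsection{Stability of the Transform}

\begin{theorem}\label{th:cst}
Let $\bPhi(\bT,\bs)$ and $\bPhi(\hT,\bs)$ be formed on the same set of paths, which may depend on the data. Then \eqref{eq:cst} holds for every number $\Delta\geq\max_j\|\bH_j(\hT)-\bH_j(\bT)\|$. In particular, under Assumption~\ref{as:bounded}, with probability at least $1-e^{-u}$, it holds with $\Delta=\Delta_\star$ for all signals and all such sets of paths.
\end{theorem}

This is the main theorem of~\cite{cst}, with a smaller $\Delta$. If each transform is pruned separately, the following margin ensures that the two sets of paths agree.

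\begin{proposition}\label{prop:prune}
Let $\Delta\geq\max_j\|\bH_j(\hT)-\bH_j(\bT)\|$. Suppose that for every path $p$ of length $\ell\leq L-2$ kept under $\bT$, and for every $j$,
\begin{equation}\label{eq:margin}
\big|\,\|\bs_{(j,p)}\|-\tau\|\bs_p\|\,\big|>\Delta B^{\ell-1}\|\bs\|\big((\ell+1)B+\ell\tau\big).
\end{equation}
Then pruning keeps the same paths under $\bT$ and $\hT$.
\end{proposition}

For $\rho=|\cdot|$, condition \eqref{eq:margin} is that of~\cite[Proposition~1]{cst} with the squares removed.

\subsection{Unbounded Data}

Without Assumption~\ref{as:bounded}, Lemma~\ref{lem:det} and a second-moment computation still give a bound.

\begin{proposition}\label{prop:heavy}
Suppose only that $\E\|\bx\|^4<\infty$. For every $\epsilon>0$, with probability at least $1-e^{-\epsilon}$, all $P$-Lipschitz wavelets satisfy
\[
\|\bH(\hT)-\bH(\bT)\|\leq\frac{2P\gamma e^{\epsilon/2}}{w_1}\Big(k_{\max}\sqrt{\frac NT}+\frac{\sqrt{3\,\E\|\bx\|^4}}{T}\Big).
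\]
\end{proposition}

Hence \eqref{eq:old} and \eqref{eq:cst} hold for every $\delta$ as soon as $w_1\sqrt N\geq2\gamma$. This includes data with unit-variance features when $\gamma\leq1$ and $N\geq4$.

\section{Examples}

One family of distributions justifies our reading of both hypotheses. The proofs of the results above do not depend on this section.

\medskip\noindent\textbf{Setup.}
Fix $a>0$ and $q\in(0,1)$, and let $\bx=a(\xi,\zeta)^\top$. Here $\xi$ is a uniform sign, and $\zeta$ is independent of $\xi$, equal to $\pm(2q)^{-1/2}$ with probability $q/2$ each and to $0$ otherwise. Take the diffusion wavelets $h_0(\lambda)=1-\lambda$ and $h_1(\lambda)=\lambda-\lambda^2$, with $\gamma=1/2$ and $\bT=\gamma\bC/w_1$. Then $\bC=a^2\operatorname{diag}(1,1/2)$ and $\bT=\operatorname{diag}(1/2,1/4)$.

We have $\hC_{11}=a^2+\mathcal{O}_P(T^{-1})$ and $\hC_{12}=\mathcal{O}_P(T^{-1/2})$, and the diagonal entries have distinct limits. Thus $\hat w_1=a^2+\mathcal{O}_P(T^{-1})$. Since $\zeta^2$ has variance $(1-q)/(4q)$, the central limit theorem gives
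\begin{equation}\label{eq:clt}
\sqrt T\,\big(\hT_{22}-\tfrac14\big)\ \Longrightarrow\ \mathcal{N}\Big(0,\frac{1-q}{16q}\Big).
\end{equation}
The separation assumption of~\cite{cst} holds with probability tending to one.

\medskip\noindent\textbf{Boundedness.}
Fix any $\delta>0$ and any $Q$. For $q\leq\delta$, the bound $\|\bx\|\leq G\sqrt{\E\|\bx\|^2}$ holds with $G=1$ with probability at least $1-\delta$. For each $q$, choose $a$ so small that $k_{\max}\leq1$, which is possible because $k_{\max}$ is proportional to $a^2$. With $\epsilon=u=2$, \eqref{eq:old} applied to $h_0$ would give
\[
\sqrt T\,|\hT_{22}-\tfrac14|\leq2(e+2Q)+o(1)
\]
with probability above $1/2$. This contradicts \eqref{eq:clt} when $q$ is small. The same argument shows that Assumption~\ref{as:bounded} must refer to the centered variable, since adding a large constant vector to $(\xi,\zeta)$ makes the uncentered version hold with $G=2$.

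\medskip\noindent\textbf{Pruning.}
Take $q=1/2$, $L=2$, $\rho=|\cdot|$, $U=\bI$, $\bs=\be_2$ and $\tau=3/4$. The condition in~\cite[Proposition~1]{cst} asks that $\big|\|\bH_j(\bT)\bs_p\|^2-\tau\|\bs_p\|^2\big|$ exceed a fixed multiple of $\Delta^2$. It holds for large $T$, because every $\bs_p$ is a positive multiple of $\be_2$ and neither $h_0(1/4)^2$ nor $h_1(1/4)^2$ equals $\tau$.

Under $\bT$, the branch $j=0$ has norm exactly $3/4$ and is discarded. Under $\hT$, its norm is at least $1-\hT_{22}$, which exceeds $3/4$ with probability tending to $1/2$ by \eqref{eq:clt}. On that event the branch is kept, and the difference in \eqref{eq:cst} is undefined. Filling missing branches with zeros gives a distance above $3/4$, although $\Delta\to0$. A common set of paths is therefore needed.

\section{Related Works}

\noindent\textbf{Stability of covariance networks.}
The proof in~\cite{cst} adapts the perturbation arguments of~\cite{vnn,stvnn}. Later papers state $\mathcal{O}_P$ bounds for Kronecker~\cite{kvnn} and cumulant~\cite{cune} networks under Lipschitz conditions on an interval and without eigenvalue separation. Those statements concern other architectures and do not give the tail bound \eqref{eq:old}. The layer recursion in Theorem~\ref{th:cst} is the standard one~\cite{gama,cst}, and margin conditions for pruning go back to~\cite{pruned}. We include these steps for completeness.

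\medskip\noindent\textbf{Lipschitz matrix functions and concentration.}
The Frobenius-norm inequality in the first half of the proof of Lemma~\ref{lem:det} is classical~\cite{kittaneh}. We use the two-basis argument of~\cite[Lemma~7]{devito}, which is credited there to A.~Maurer. That paper is the closest in method, as it combines the inequality with concentration in Hilbert space. The inequality is also applied to Gaussian sample covariances of given effective rank in~\cite{kolt}. In graph scattering, Koke and Kutyniok~\cite{koke} prove deterministic stability for Lipschitz filters in terms of the Frobenius distance between shift operators.

Lemma~\ref{lem:conc} is a form, with looser constants, of the inequalities of Yurinskii~\cite{yurinskii} and Pinelis~\cite{pinelis}. Its proof follows Pinelis in tracking a smooth function of the norm. The function we use is a familiar Lyapunov function for Markov chains, see e.g.~\cite{brosse}. Our contribution is the treatment of the random rescaling in Lemma~\ref{lem:det}, which makes these elementary tools sufficient, and the short proof that results.

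\section{Conclusions}

The stability of CSTs follows from an entrywise comparison in two eigenbases, a rescaling of commuting matrices, and one exponential moment. This route avoids eigenvector perturbation theory and matrix concentration, and it sharpens the original bound. We have not optimized the constant, and we do not claim that the linear dependence on the effective rank is the best possible.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:det}}

Both matrices are within $K/2$ of $g(1/2)\bI$, which gives the bound $K$. For the other bound, assume $a\geq a'$ by symmetry. Let $(\alpha_i,\bu_i)$ and $(\beta_k,\bu'_k)$ be orthonormal eigensystems of $\bA$ and $\bA'$. Then
\begin{align*}
\big|\bu_i^\top\big(g(\bA/a)-g(\bA'/a)\big)\bu'_k\big|
&=|g(\alpha_i/a)-g(\beta_k/a)|\,|\bu_i^\top\bu'_k|\\
&\leq\frac Ka|\alpha_i-\beta_k|\,|\bu_i^\top\bu'_k|
=\frac Ka\big|\bu_i^\top(\bA-\bA')\bu'_k\big| .
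\end{align*}
Squaring and summing over $i,k$ gives $\|g(\bA/a)-g(\bA'/a)\|_F\leq K\|\bA-\bA'\|_F/a$.

The matrix $g(\bA'/a)-g(\bA'/a')$ vanishes if $a'=0$. Otherwise it is diagonal in the basis $(\bu'_k)$, and since $0\leq\beta_k\leq a'$, its entries have modulus at most
\[
K\beta_k\Big(\frac1{a'}-\frac1a\Big)\leq K\,\frac{a-a'}{a}\leq\frac Ka\|\bA-\bA'\|_F .
\]
Adding the two estimates in spectral norm proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

Let $f(\bb)=\sqrt{1+\|\bb\|^2}$, so that $f(\bb)\geq\max(1,\|\bb\|)$. Fix $\bb$ and write $\bz=\bz_t$. The inequality $\sqrt{c^2+d}\leq c+d/(2c)$, with $c=f(\bb)$ and $d=2\langle\bb,\bz\rangle+\|\bz\|^2$, gives
\[
f(\bb+\bz)\leq f(\bb)+Y,\qquad Y:=\frac{\langle\bb,\bz\rangle}{f(\bb)}+\frac{\|\bz\|^2}2 .
\]
Here $\E Y=\frac12\E\|\bz\|^2$ and $|Y|\leq\frac32\|\bz\|\leq\frac32$. On this range $e^Y\leq1+Y+Y^2$, because $k!\geq2\cdot3^{k-2}$ for $k\geq2$. Therefore
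\[
\E e^{f(\bb+\bz)}\leq e^{f(\bb)}\Big(1+\big(\tfrac12+\tfrac94\big)\E\|\bz\|^2\Big)\leq e^{f(\bb)+3\E\|\bz\|^2}.
\]
Apply this for $t=T,\dots,1$, conditionally on $\bb=\bz_1+\dots+\bz_{t-1}$. Since $f(\mathbf{0})=1$, we obtain $\E\exp\|\sum_t\bz_t\|\leq\exp(1+3\sum_t\E\|\bz_t\|^2)$. Markov's inequality concludes the proof. \qed

\subsection{Proof of Theorem~\ref{th:wavelet}}

Multiplying $\bx$ by a positive constant changes none of $\bT,\hT,G,r$, so assume $\E\|\bx\|^2=\tr(\bC)=1$. Then $\|\bx\|\leq G$, $\|\bC\|_F\leq1$ and $w_1=1/r$. Put $\eta=\sqrt{(1+u)/T}$. By \eqref{eq:g} and Lemma~\ref{lem:det}, every $P$-Lipschitz wavelet satisfies
\begin{equation}\label{eq:reduce}
\|\bH(\hT)-\bH(\bT)\|\leq P\gamma\min\big\{1,\ 2r\|\hC-\bC\|_F\big\}.
\end{equation}
If $G\eta>1$, the first term of the minimum already proves the theorem. Assume $G\eta\leq1$.

Regard $\by_t=(\bx_t\bx_t^\top-\bC,\ G\bx_t)$ as a zero-mean vector in $\R^{N^2+N}$. We have
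\[
\|\by_t\|^2=\|\bx_t\|^4-2\bx_t^\top\bC\bx_t+\|\bC\|_F^2+G^2\|\bx_t\|^2\leq3G^4,
\qquad
\E\|\by_t\|^2=\E\|\bx\|^4-\|\bC\|_F^2+G^2\leq2G^2 .
\]
Thus $\bz_t=\eta\by_t/(2G)$ satisfies $\|\bz_t\|\leq1$ and $\sum_t\E\|\bz_t\|^2\leq(1+u)/2$. By Lemma~\ref{lem:conc}, with probability at least $1-e^{-u}$,
\[
\Big\|\sum_t\bz_t\Big\|\leq\tfrac52(1+u)=\tfrac52T\eta^2 .
\]
Equivalently, the average $\bar\by=(\bS-\bC,\ G\hmu)$ of the $\by_t$ has norm at most $5G\eta$. Since $\|\hmu\hmu^\top\|_F=\|\hmu\|^2\leq G\|\hmu\|$, equation \eqref{eq:sample} gives
\[
\|\hC-\bC\|_F\leq\|\bS-\bC\|_F+G\|\hmu\|\leq\sqrt2\,\|\bar\by\|\leq5\sqrt2\,G\eta .
\]
Substitute this in \eqref{eq:reduce} and use $10\sqrt2<15$. \qed

\subsection{Proof of Theorem~\ref{th:cst}}

A path $p$ of length $\ell$ has $\|\bs_p\|\leq B^\ell\|\bs\|$. Since $\rho$ is $1$-Lipschitz,
\[
\|\hs_{(j,p)}-\bs_{(j,p)}\|
\leq\|\bH_j(\hT)(\hs_p-\bs_p)\|+\|(\bH_j(\hT)-\bH_j(\bT))\bs_p\|
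\leq B\|\hs_p-\bs_p\|+\Delta B^\ell\|\bs\| .
\]
Starting from $\hs_\emptyset=\bs_\emptyset$, induction on $\ell$ yields
\begin{equation}\label{eq:path}
\|\hs_p-\bs_p\|\leq\ell B^{\ell-1}\Delta\|\bs\| .
\end{equation}
Multiplying by $B_U$, squaring and summing over the common paths gives \eqref{eq:cst}. The last assertion follows from Theorem~\ref{th:wavelet}. \qed

\subsection{Proof of Proposition~\ref{prop:prune}}

By \eqref{eq:path}, replacing $\bT$ with $\hT$ changes $\|\bs_{(j,p)}\|-\tau\|\bs_p\|$ by at most the right-hand side of \eqref{eq:margin}, so its sign is preserved. A path kept under both operators therefore has the same kept children under both. Induction from the root finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:heavy}}

Since $k_i^2=\E\|(\bx\bx^\top-\bC)\bv_i\|^2$, independence gives $\E\|\bS-\bC\|_F^2=\sum_ik_i^2/T\leq Nk_{\max}^2/T$. Next, expand $\E\|\sum_t\bx_t\|^4$ over quadruples of indices. A term vanishes if some index occurs exactly once. At most $3T^2$ terms remain, each at most $\E\|\bx\|^4$ by H\"older's inequality, so $\E\|\hmu\|^4\leq3\E\|\bx\|^4/T^2$. By \eqref{eq:sample} and the triangle inequality in $L^2$,
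\[
\big(\E\|\hC-\bC\|_F^2\big)^{1/2}\leq k_{\max}\sqrt{\frac NT}+\frac{\sqrt{3\,\E\|\bx\|^4}}{T}.
\]
Apply Markov's inequality to $\|\hC-\bC\|_F^2$, and then Lemma~\ref{lem:det} with $K=P\gamma$. \qed

\end{document}
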